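# Gromov's reconstruction theorem with few frequencies: one direction suffices for discrete and generic mm spaces, but no bounded rank suffices in general

Claude

*Autonomous unpublished manuscript*

**Abstract**

By Gromov's reconstruction theorem, a metric measure space (mm space) is determined by the characteristic functions of its random distance matrices. Some testing and learning methods evaluate these functions at constant frequencies only. They then see nothing but the sum $S_r$ of the pairwise distances in an $r$-sample. We study what is lost.

We prove that two discrete mm spaces, finite or infinite, are isomorphic as soon as they have the same sequence of numbers $\mathbb E[e^{-S_r}]$, $r\ge2$. Here, discrete means that the isolated points carry all the mass. The laws of the variables $S_r$ determine, among all mm spaces, every space in a dense $G_\delta$ set that contains the discrete spaces. They also characterize convergence to such a space.

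In the opposite direction, for every $k$ we construct two non-isomorphic compact Euclidean mm spaces whose characteristic functions coincide at all frequencies of rank at most $k$, for all sample sizes. The rank needed to separate probability measures on $\mathbb R^d$ up to isomorphism lies between $\sqrt{2d/3}-3/2$ and $d+1$.

**Keywords and phrases** metric measure spaces, reconstruction, characteristic function, U-statistics, testing

## 1 Introduction

A metric measure space, or mm space, is a complete separable metric space $(\mathscr X,\mathrm d_{\mathscr X})$ with a Borel probability measure $\mathrm P_{\mathscr X}$ of full support. We denote it simply by $\mathscr X$. An isomorphism is a bijective isometry that preserves the measures. For independent points $X_1,\dots,X_r$ with law $\mathrm P_{\mathscr X}$, let $\mathrm P_{\mathscr X,r}$ be the law of the distance matrix $(\mathrm d_{\mathscr X}(X_i,X_j))_{i<j}$. Its characteristic function at the frequency $t=(t_{ij})_{i<j}$ is

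$$\phi_{\mathscr X,r}(t)=\mathbb E\exp\Big(\mathrm i\sum_{i<j}t_{ij}\,\mathrm d_{\mathscr X}(X_i,X_j)\Big).$$

Gromov's reconstruction theorem [10, 3½.5], see also [16], asserts that $\mathscr X$ and $\mathscr Y$ are isomorphic whenever $\mathrm P_{\mathscr X,r}=\mathrm P_{\mathscr Y,r}$ for all $r\ge2$.

Brécheteau and Verdebout [4] turned this theorem into a statistical tool. They integrate $|\phi_{\mathscr X,r}-\phi_{\mathscr Y,r}|$ over frequencies and sum over $r$. The result can be estimated at rate $n^{-1/2}$, and it is a metric when the integration measures have full support. They point out that a discrete set of frequencies fixed in advance might fail to separate mm spaces. Yet their classifier and their main tests perform well with constant frequencies such as $(0.5,\dots,0.5)$. At a constant frequency, $\phi_{\mathscr X,r}$ depends only on the law of the real variable

$$S_r(\mathscr X)=\sum_{1\le i<j\le r}\mathrm d_{\mathscr X}(X_i,X_j).$$

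This raises two questions. Does Gromov's theorem survive when each matrix is replaced by the sum of its entries? If not, does some other family of simple frequencies restore it?

Known results do not settle these questions. The distances in a $2$-sample determine generic Euclidean configurations with a given number of points, but not all of them [3]. Related inverse problems are studied in [12], and sampling guarantees for statistics of distance matrices are given in [2, 17]. Sharp forms of the Cramér–Wold theorem [6] describe the sets of directions that determine an arbitrary compactly supported law in a fixed dimension. But the laws $\mathrm P_{\mathscr X,r}$ are very special, and information missing at one sample size may reappear at another.

The closest questions concern other objects. Aldous asked whether the laws of the partial sums determine an exchangeable sequence. This is false in general, and true for countable mixtures of nonnegative i.i.d. sequences [7, 11]. Sós asked whether the laws of the edge counts of samples determine a graphon; Cooley, Kang and Pikhurko [5] proved this for some graphons with two steps. Clique densities, which are analogous to the numbers $\mathbb E[e^{-S_r}]$, do not even determine a constant graphon among all graphons [15].

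We answer both questions. For discrete spaces, much less than the law of $S_r$ is needed: one value of its Laplace transform for each $r$ suffices to tell them apart (Theorem 1). This covers all finite spaces, with no general position assumption. The laws of the variables $S_r$ determine every discrete space, and a generic space in the sense of Baire, among all mm spaces (Theorem 3).

For general spaces the answer is negative, and the failure goes far beyond constant frequencies. Set $t_{ji}=t_{ij}$, and define the *rank* of $t$ as the largest rank of a block $(t_{ij})_{i\in I,\,j\notin I}$, over all $I\subset\{1,\dots,r\}$. Constant frequencies, and more generally those of the form $t_{ij}=s_is_j$, have rank at most one. Any linear combination of the sums of distances within and between $k$ fixed groups of indices has rank at most $k$. So has every frequency when $r\le 2k+1$. We show that no bound on the rank is enough, even for compact subsets of Euclidean spaces (Theorem 4).

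Section 2 contains the reconstruction theorems and Section 3 the counterexamples. Section 4 draws the consequences for the procedures of [4]. Technical lemmas and the remaining proofs are in Appendix A.

## 2 Reconstruction of mm spaces from the sum of pairwise distances

### 2.1 A reconstruction theorem for discrete mm spaces

#### 2.1.1 The theorem

We call an mm space *discrete* if its isolated points have total mass one. Finite spaces, probability measures on $\mathbb Z^d$ and probability measures on countable connected graphs are examples. The space may be unbounded and may have accumulation points.

▶ **Theorem 1.** *Fix $\beta>0$, and let $\mathscr X$ and $\mathscr Y$ be discrete mm spaces. They are isomorphic if and only if*

$$\mathbb E\big[e^{-\beta S_r(\mathscr X)}\big]=\mathbb E\big[e^{-\beta S_r(\mathscr Y)}\big]\quad\text{for all sufficiently large } r.$$

▶ **Example 2.** For two points at distance $\delta$, with masses $p$ and $1-p$,

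$$\mathbb E[e^{-\beta S_r}]=\sum_{j=0}^r\binom rj p^{r-j}(1-p)^je^{-\beta\delta j(r-j)}.$$

For fixed $j$, the $j$th term is a polynomial of degree $j$ in $r$, multiplied by $(pe^{-\beta\delta j})^r$. The degree counts the sample points that leave the first atom. The exponential rate records how far they go.

#### 2.1.2 Proof of the theorem

Only the "if" part needs a proof. For large $r$, the weight $e^{-\beta S_r}$ favours samples in which almost all points lie on one atom. We separate the terms of the resulting expansion, as in Example 2. This turns the multiplicity of that atom into a free real parameter. Repeating the argument on the remaining points frees any number of multiplicities, and these parameters then identify the entries of the distance matrix.

Let $A$ be the countable set of isolated points of $\mathscr X$, and $A^{(k)}$ the set of $k$-tuples of distinct points of $A$. For $x,y\in A$, set $p(x)=\mathrm P_{\mathscr X}(\{x\})$ and $K(x,y)=e^{-\beta\mathrm d_{\mathscr X}(x,y)}$. Both belong to $(0,1]$. For integers $k,j\ge0$ and $s\in[1,\infty)^k$, define

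$$F_k(s;j)=\sum_{x\in A^{(k)}}\ \sum_{y\in(A\setminus\{x_1,\dots,x_k\})^j}\ \prod_{l}p(x_l)^{s_l}\prod_{l<m}K(x_l,x_m)^{s_ls_m}\prod_i p(y_i)\prod_{l,i}K(x_l,y_i)^{s_l}\prod_{i<i'}K(y_i,y_{i'}).\tag{1}$$

Each term is at most $\prod_l p(x_l)\prod_i p(y_i)\prod_{i<i'}K(y_i,y_{i'})$. In particular, $F_k\le1$. For $k=0$ and $j=r$, the sum equals $\mathbb E[e^{-\beta S_r}]$. We add a superscript when the space has to be specified.

**Step 1: an expansion.** Fix $k$ and $s$. As a function of $u\ge1$, the term indexed by $(x,y)$ in $F_{k+1}(s,u;j)$ equals its value at $u=1$ multiplied by $\rho^{u-1}$, where

$$\rho=p(x_{k+1})\prod_{l\le k}K(x_l,x_{k+1})^{s_l}\prod_{i\le j}K(x_{k+1},y_i)\in(0,1].$$

Hence there is a finite, purely atomic measure $\sigma_j$ on $(0,1]$ such that

$$F_{k+1}(s,u;j)=\int\rho^{u-1}\,\mathrm d\sigma_j(\rho)\qquad\text{for all real }u\ge1.\tag{2}$$

Let $J\ge0$ and $r>2J$. In the sum $F_k(s;r)$, a tuple $y$ has at most one value that occurs $r-J$ times or more. For $j\le J$, the tuples in which a value occurs exactly $r-j$ times contribute $\binom rjF_{k+1}(s,r-j;j)$, because $K(x,x)=1$. Let $E_{r,J}$ be the event that every value occurs fewer than $r-J$ times in $X_1,\dots,X_r$. The bound on the terms of (1) gives

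$$0\le F_k(s;r)-\sum_{j=0}^J\binom rj\int\rho^{r-j-1}\,\mathrm d\sigma_j(\rho)\le\mathbb E\big[e^{-\beta S_r}\mathbb 1_{E_{r,J}}\big].\tag{3}$$

By Lemma 9, for every $\eta\in(0,1)$, the right-hand side is at most $2\eta^r$ once $J$ is large enough.

**Step 2: induction on $k$.** Suppose that, for each $s$, we have $F_k^{\mathscr X}(s;r)=F_k^{\mathscr Y}(s;r)$ for all large $r$. For $k=0$, this is the hypothesis of the theorem. Fix $s$ and set $\tau_j=\sigma_j^{\mathscr X}-\sigma_j^{\mathscr Y}$. By (3), for every $\eta\in(0,1)$ and all large $J$,

$$\sum_{j=0}^J\binom rj\int\rho^{r-j-1}\,\mathrm d\tau_j(\rho)=O(\eta^r)\qquad(r\to\infty).$$

Lemma 10 shows that $\tau_0,\dots,\tau_J$ vanish on $(\eta,1]$. Letting $J\to\infty$ and then $\eta\to0$, we obtain $\tau_j=0$ for all $j$. By (2), $F_{k+1}^{\mathscr X}(s,u;j)=F_{k+1}^{\mathscr Y}(s,u;j)$ for all $u\ge1$ and all $j\ge0$. By induction, $F_k^{\mathscr X}=F_k^{\mathscr Y}$ for every $k\ge1$.

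**Step 3: recovering the matrices.** For $j=0$, formula (1) reads

$$F_k(s;0)=\sum_{x\in A^{(k)}}e^{Q_x(s)},\qquad Q_x(s)=\sum_l s_l\log p(x_l)-\beta\sum_{l<m}s_ls_m\,\mathrm d_{\mathscr X}(x_l,x_m).$$

Each polynomial occurs finitely many times, since the sum converges. By Lemma 11, it occurs equally often for $\mathscr X$ and for $\mathscr Y$. So the two spaces have the same number of $k$-tuples of distinct atoms with any prescribed masses and mutual distances.

These numbers determine $\mathrm P_{\mathscr X,r}$. Indeed, an $r$-sample is described by a partition of $\{1,\dots,r\}$ into blocks $\pi_1,\dots,\pi_k$, ordered by their least elements, and by the tuple $x\in A^{(k)}$ of its values on the blocks. This outcome has probability $\prod_lp(x_l)^{|\pi_l|}$. Thus $\mathrm P_{\mathscr X,r}=\mathrm P_{\mathscr Y,r}$ for all $r$, and Gromov's theorem gives the isomorphism. ◀

### 2.2 Stability and generic mm spaces

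Let $\mathbb M$ be the set of isomorphism classes of mm spaces, with the Gromov-weak topology [9]: $\mathscr Y_n\to\mathscr X$ means that $\mathrm P_{\mathscr Y_n,r}\to\mathrm P_{\mathscr X,r}$ weakly for every $r$. This is a Polish space, in which finite spaces are dense.

Let $\mathbb G$ be the set of those $\mathscr X\in\mathbb M$ such that, for every sequence $(\mathscr Y_n)$ in $\mathbb M$,

$$\big(S_r(\mathscr Y_n)\to S_r(\mathscr X)\text{ in law for each }r\ge2\big)\ \Longrightarrow\ \mathscr Y_n\to\mathscr X.$$

Only the separate laws of the variables $S_r$ are involved, not their joint law. Constant sequences show that these laws determine each element of $\mathbb G$ among all mm spaces.

▶ **Theorem 3.** *The set $\mathbb G$ contains every discrete mm space, and it is a dense $G_\delta$ subset of $\mathbb M$.*

We prove this in Section A.2. The theorem reaches well beyond discrete spaces. The function $\mathscr X\mapsto\mathbb P(S_2(\mathscr X)=0)$ is upper semicontinuous and vanishes on a dense set, so a generic element of $\mathbb G$ has no atom.

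## 3 Non-isomorphic mm spaces with the same low-rank projections

### 3.1 Compact subsets of Euclidean spaces

#### 3.1.1 The theorem

We view a probability measure on $\mathbb R^d$ as an mm space by giving its support the Euclidean distance. Two mm spaces are called *$k$-equivalent* if $\phi_{\mathscr X,r}(t)=\phi_{\mathscr Y,r}(t)$ for every $r\ge2$ and every $t$ of rank at most $k$. If $k\ge1$, then $S_r(\mathscr X)$ and $S_r(\mathscr Y)$ have the same law for every $r$.

▶ **Theorem 4.** *For every $k\ge1$, there are two compactly supported probability measures on $\mathbb R^{3(k+1)(k+2)/2}$ that are $k$-equivalent and not isomorphic. For $k=1$, moreover:*

1. *there is such a pair in $\mathbb R^7$, each measure being carried by two closed curves and two points;*
2. *there is an uncountable family of compactly supported probability measures on $\mathbb R^{30}$ that are pairwise $1$-equivalent and pairwise non-isomorphic.*

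#### 3.1.2 Proof of the theorem

Each space consists of a few atoms and of a continuous part that has an orientation. The two spaces differ by a reflection of the continuous part. Once we know which sample points fall on which atoms, a frequency of low rank tests the position of this part in only a few directions. We can then choose a reflection that fixes them all.

The use of a symmetry that depends on the frequency is inspired by the torus method for isospectral manifolds [8, 14].

**The spaces.** Let $q>k$, and let $G$ be a closed connected subgroup of $O(q)$ that acts transitively on the orthonormal $k$-frames of $\mathbb R^q$. We work in

$$V=\mathbb R^{q\times q}\oplus\mathbb R^q\oplus\mathrm{Sym}_q(\mathbb R),$$

with the Frobenius norm on matrices. Its dimension is $3q(q+1)/2$. Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$, and set $L=\sqrt{(4q+21)/3}$. For $g\in O(q)$ and $1\le l,c\le q$, define

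$$\Psi(g,l)=\big(g,\ 2y,\ yy^{\top}\big)\ \text{ with } y=ge_l,\qquad b_c=\Big(0,\ -\tfrac L2e_c,\ -\tfrac12e_ce_c^{\top}\Big).$$

We have

$$\|\Psi(g,l)-b_c\|^2=q+\Big(4+2Ly_c+\tfrac{L^2}4\Big)+\Big(1+y_c^2+\tfrac14\Big)=(L+y_c)^2.$$

Since $L>1$, it follows that

$$\|\Psi(g,l)-b_c\|=L+\langle ge_l,e_c\rangle.\tag{4}$$

With $y'=g'e_{l'}$, we also have

$$\|\Psi(g,l)-\Psi(g',l')\|^2=\|g-g'\|^2+4\|y-y'\|^2+\|yy^\top-y'y'^\top\|^2.\tag{5}$$

This last distance is unchanged when $(g,g')$ is replaced by $(hg,hg')$, for any $h\in O(q)$.

For a coset $C=aG$ in $O(q)$, let $\mathscr X_C$ be the union of the sets $A_l=\{\Psi(g,l):g\in C\}$ and of the points $b_c$. These $2q$ sets are compact, connected and disjoint, so they are the connected components of $\mathscr X_C$. Give them pairwise distinct positive masses with sum one, chosen independently of $C$. On $A_l$, distribute the mass according to the uniform law on $C$, that is, the translate of the Haar measure of $G$.

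**Different cosets give non-isomorphic spaces.** An isomorphism from $\mathscr X_C$ to $\mathscr X_{C'}$ preserves connected components and their masses. So it fixes each $b_c$, and it sends $\Psi(g,l)$ to $\Psi(f_l(g),l)$ for some $f_l(g)\in C'$. By (4), $f_l(g)e_l=ge_l$.

Apply (5) to the pair $\Psi(g,l),\Psi(g,l')$ and to its image. The last two terms are the same for both pairs, and the first term is zero for the original pair. Hence $f_l(g)=f_{l'}(g)$. This common matrix has the same columns as $g$. Thus $g\in C'$, and $C=C'$.

**All cosets give $k$-equivalent spaces.** Let $t$ have rank at most $k$, and draw an $r$-sample from $\mathscr X_C$. Condition on the component of each sample point. The law of these labels does not depend on $C$. There is then a set $I$ such that $X_j=b_{c_j}$ for $j\notin I$, and $X_i=\Psi(g_i,l_i)$ for $i\in I$, with $g_i$ independent and uniform on $C$. By (4),

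$$\sum_{i<j}t_{ij}\|X_i-X_j\|=\kappa+\sum_{\substack{i,i'\in I\\ i<i'}}t_{ii'}\|\Psi(g_i,l_i)-\Psi(g_{i'},l_{i'})\|+\sum_{i\in I}\langle g_ie_{l_i},w_i\rangle,\tag{6}$$

where $w_i=\sum_{j\notin I}t_{ij}e_{c_j}$, and $\kappa$ depends only on $t$ and the labels.

The vectors $w_i$ are the images of the rows of $(t_{ij})_{i\in I,j\notin I}$ under one linear map. They therefore lie in the span of an orthonormal $k$-frame $u$. Let $C=aG$ and $C'=a'G$. By transitivity, some $\gamma\in G$ sends the frame $a^{-1}u$ to $a'^{-1}u$. Then $h=a'\gamma a^{-1}$ fixes every $w_i$, and the matrices $hg_i$ are independent and uniform on $C'$.

Replacing each $g_i$ by $hg_i$ leaves the right-hand side of (6) unchanged. So the conditional law of (6) is the same for $C$ and $C'$. Averaging over the labels gives $\phi_{\mathscr X_C,r}(t)=\phi_{\mathscr X_{C'},r}(t)$.

**Choice of the group.** Take $q=k+1$ and $G=SO(q)$, which is transitive on orthonormal $k$-frames and has two cosets. This proves the main assertion. When $q=2$, each coset is a circle that spans a plane of matrices, so each space lies in a subspace of dimension $2+2+3=7$. Finally, $G=U(2)\subset O(4)$ is transitive on the unit sphere of $\mathbb R^4$. Here $\dim V=30$, and the cosets form a manifold of dimension $2$. ◀

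### 3.2 The rank needed in a given dimension

Let $k(d)$ be the least $k$ such that any two $k$-equivalent probability measures on $\mathbb R^d$ are isomorphic.

▶ **Corollary 5.**

1. *For every $d\ge1$, we have $\sqrt{2d/3}-3/2\le k(d)\le d+1$.*
2. *For every $k\ge1$, the mm spaces that are $k$-equivalent to some non-isomorphic space are dense in $\mathbb M$. In particular, $\mathbb G$ has empty interior.*

The proof is in Section A.3.1. The upper bound is an elementary trilateration argument. It shows that the dimension in Theorem 4 must grow with $k$.

### 3.3 Two densities in the plane

For constant frequencies and the $\ell^1$ distance, reconstruction already fails for log-concave densities in dimension two. Write $x_+$ and $x_-$ for the positive and negative parts of $x$.

▶ **Proposition 6.** *Equip $\mathbb R^2$ with the $\ell^1$ distance. The probability densities proportional to*

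$$e^{-|x|-2|y|}\qquad\text{and}\qquad e^{-x_+-2x_--y_+-3y_-}$$

*define non-isomorphic mm spaces, for which $S_r$ has the same law for every $r\ge2$.*

The first density is centrally symmetric and the second is not. The proof, in Section A.3.2, computes the laws explicitly.

## 4 Testing and learning with few frequencies

### 4.1 Two-sample testing

The pseudo-metric of [4] is

$$\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}(\mathscr X,\mathscr Y)=\sum_{r\ge2}\alpha_r\iint|\phi_{\mathscr X,r}(\rho\theta)-\phi_{\mathscr Y,r}(\rho\theta)|\,\mathrm d\mu_r(\theta)\,\mathrm d\omega(\rho).$$

Here $\mu_r$ is a probability measure on unit frequencies, and $\omega$ is a probability measure on $\mathbb R_+$ with finite mean. We assume that $\omega$ has full support, that all $\alpha_r$ are positive, and that $M=\sum_rr^{3/2}\alpha_r$ is finite.

Let $\mathscr X_n$ be the empirical mm space of an $n$-sample. By [4, Proposition 6], $\mathbb E\,\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}(\mathscr X,\mathscr X_n)\le5M/\sqrt n$. For $a\in(0,1)$, consider the test that rejects isomorphism when

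$$\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}(\mathscr X_n,\mathscr Y_n)>\frac{10M}{a\sqrt n}.$$

▶ **Corollary 7.** *Under these assumptions, the test has level at most $a$.*

1. *Suppose that the support of each $\mu_r$ contains the positive constant direction; a Dirac mass is allowed. If $\mathscr X\in\mathbb G$ and $\mathscr Y$ is not isomorphic to $\mathscr X$, then $\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}(\mathscr X,\mathscr Y)>0$ and the power tends to one.*
2. *Suppose that all the $\mu_r$ are carried by frequencies of rank at most $k$. Then $\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}$ is not a metric on compact mm spaces. Against the pair of Theorem 4, the power is at most $a$ for every $n$.*

### 4.2 Complete features for finite datasets

The classifier of [4] represents a dataset by values of its characteristic functions at constant frequencies. For algebraic data, sufficiently many such features lose no information.

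▶ **Corollary 8.** *For every $N$ there is an integer $R$ such that two mm spaces $\mathscr X,\mathscr Y$ with at most $N$ points are isomorphic under either of the following conditions.*

1. *For some $\beta>0$, $\mathbb E[e^{-\beta S_r(\mathscr X)}]=\mathbb E[e^{-\beta S_r(\mathscr Y)}]$ for $2\le r\le R$.*
2. *All their masses and distances are algebraic numbers and, for some real algebraic $\tau\ne0$, $\phi_{\mathscr X,r}(\tau,\dots,\tau)=\phi_{\mathscr Y,r}(\tau,\dots,\tau)$ for $2\le r\le R$.*

Point 2 applies to images with integer grey levels on a pixel grid, at the value $\tau=0.5$ used in [4]. It concerns exact values, and our proof gives no explicit bound on $R$. Both corollaries are proved in Section A.4.

## 5 Conclusion and Perspectives

For discrete and generic mm spaces, the distance matrices in Gromov's theorem can be replaced by the sums of their entries. For each $k$, there is nevertheless a dense set of spaces for which all frequencies of rank at most $k$ together are insufficient. A metric on all mm spaces of the type introduced in [4] must therefore use frequencies of unbounded rank.

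We leave several questions open. The order of $k(d)$ is only located between $\sqrt d$ and $d$. We do not know whether the laws of the variables $S_r$ separate probability measures on the Euclidean space $\mathbb R^d$ for $d\le6$, or purely atomic spaces whose atoms are not isolated. It would also be useful to know whether $R$ in Corollary 8 can be taken polynomial in $N$.

## A Proofs

### A.1 Lemmas for Theorem 1

#### A.1.1 Lemma 9 and its proof

▶ **Lemma 9.** *Let $\mathscr X$ be discrete, $\beta>0$ and $\eta\in(0,1)$. For all sufficiently large $J$ and all $r>2J$, we have $\mathbb E[e^{-\beta S_r}\mathbb 1_{E_{r,J}}]\le2\eta^r$.*

**Proof.** Choose a finite set $B$ of isolated points whose complement has mass at most $\eta^2/4$. Choose $\delta>0$ such that each point of $B$ is at distance at least $\delta$ from every other point of $\mathscr X$.

The probability that at least $r/2$ sample points lie outside $B$ is at most $2^r(\eta^2/4)^{r/2}=\eta^r$. Otherwise, at least $r/2$ indices $i$ satisfy $X_i\in B$. On $E_{r,J}$, for each such $i$ there are at least $J+1$ indices $i'$ with $X_{i'}\ne X_i$. Each pair is counted at most twice, so $S_r\ge\delta r(J+1)/4$. It suffices to take $J$ with $e^{-\beta\delta(J+1)/4}\le\eta$. ◀

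#### A.1.2 Lemma 10 and its proof

▶ **Lemma 10.** *Let $\tau_0,\dots,\tau_J$ be finite, purely atomic signed measures on $(0,1]$, and let $\eta\in(0,1)$. If*

$$a_r=\sum_{j=0}^J\binom rj\int\rho^{r-j-1}\,\mathrm d\tau_j(\rho)=O(\eta^r)\qquad(r\to\infty),$$

*then the restriction of each $\tau_j$ to $(\eta,1]$ is zero.*

**Proof.** The restrictions to $(0,\eta]$ contribute $O(r^J\eta^r)$. After removing them, the measures are carried by $(\eta,1]$ and $a_r=O(r^J\eta^r)$. The function

$$H(z)=\sum_{j=0}^J\int\frac{z^j}{\rho\,(1-\rho z)^{j+1}}\,\mathrm d\tau_j(\rho)$$

is holomorphic on $\mathbb C\setminus[1,\infty)$. Its Taylor coefficient of order $r>J$ at the origin is $a_r$. So, on the connected set $\{|z|<1/\eta\}\setminus[1,\infty)$, it agrees with a function holomorphic on the whole disc $\{|z|<1/\eta\}$.

Suppose that the measures are not all zero. Let $m$ be the largest index with $\tau_m\neq0$. Since $\tau_m$ is purely atomic, $\tau_m(\{\rho_0\})\ne0$ for some $\rho_0>\eta$. Take $z=1/\rho_0+\mathrm i\varepsilon$ with $\varepsilon>0$. Then $|1-\rho_0z|\le\varepsilon$, while $|1-\rho z|\ge\eta\varepsilon$ for all $\rho>\eta$. The ratio $(1-\rho_0z)/(1-\rho z)$ is thus bounded by $1/\eta$, and it tends to $\mathbb 1_{\rho=\rho_0}$ as $\varepsilon\to0$. By dominated convergence,

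$$(1-\rho_0z)^{m+1}H(z)\longrightarrow\rho_0^{-m-1}\tau_m(\{\rho_0\})\ne0.$$

So $H$ is unbounded near $1/\rho_0$, which is an interior point of the disc. This is a contradiction. ◀

#### A.1.3 Lemma 11 and its proof

▶ **Lemma 11.** *Let $\mathcal Q$ be a countable set of real polynomials in $k$ variables. Suppose that each has degree at most one in each variable, nonpositive coefficients and no constant term. Let $(c_Q)$ be real numbers with $\sum_Q|c_Q|e^{Q(1,\dots,1)}<\infty$. If $\sum_Qc_Qe^{Q(s)}=0$ on $[1,\infty)^k$, then every $c_Q$ is zero.*

**Proof.** We use induction on $k$. For $k=0$, the only possible polynomial is zero, and the claim holds.

For $k\ge1$, write $s=(s',s_k)$ and $Q(s)=U_Q(s')+s_kW_Q(s')$. For fixed $s'$, the sum is, as a function of $s_k-1$, the Laplace transform of a finite signed measure on $\mathbb R_+$. This measure is therefore zero. For every real $b$, it follows that

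$$\sum_{Q:\,W_Q(s')=b}c_Qe^{U_Q(s')}=0.$$

For Lebesgue-almost every $s'$, distinct polynomials among the $W_Q$ take distinct values at $s'$. Hence, for each polynomial $W$,

$$\sum_{Q:\,W_Q=W}c_Qe^{U_Q(s')}=0$$

on a dense subset of $[1,\infty)^{k-1}$. This series converges absolutely at $(1,\dots,1)$. It converges uniformly on $[1,\infty)^{k-1}$, because the coefficients of the $U_Q$ are nonpositive. So it vanishes everywhere. The polynomials $U_Q$ that occur in it are distinct, and the induction hypothesis applies. ◀

### A.2 Proof of Theorem 3

For any mm space $\mathscr Y$, set $p_{\mathscr Y}(y)=\mathrm P_{\mathscr Y}(\{y\})$. If $Y_1$ has law $\mathrm P_{\mathscr Y}$, then

$$\mathbb P(S_r(\mathscr Y)=0)=\mathbb E\big[p_{\mathscr Y}(Y_1)^{r-1}\big].\tag{7}$$

**Step 1: uniqueness.** Let $\mathscr X$ be discrete. Let $\mathscr Y$ be any mm space such that $S_r(\mathscr Y)$ and $S_r(\mathscr X)$ have the same law for every $r$. We show that $\mathscr Y$ is discrete, so that Theorem 1 applies.

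By (7), the bounded variables $p_{\mathscr Y}(Y_1)$ and $p_{\mathscr X}(X_1)$ have the same moments, and hence the same law. The second is almost surely positive. Thus $\mathrm P_{\mathscr Y}$ is purely atomic.

Let $y$ be an atom of $\mathscr Y$, with mass $m$. Choose a finite set $B$ of isolated points of $\mathscr X$ with $1-\mathrm P_{\mathscr X}(B)<m$. Choose $\delta$ for $B$ as in Lemma 9, and $0<u<\delta$. A nonconstant sample that meets $B$ has $S_r\ge(r-1)\delta$. On the other hand, a sample from $\mathscr Y$ may have its first $r-1$ points equal to $y$. Therefore

$$m^{r-1}\,\mathrm P_{\mathscr Y}\big(0<\mathrm d_{\mathscr Y}(y,\cdot)<u\big)\le\mathbb P\big(0<S_r<(r-1)u\big)\le\big(1-\mathrm P_{\mathscr X}(B)\big)^r.$$

Letting $r\to\infty$ shows that the open set $\{0<\mathrm d_{\mathscr Y}(y,\cdot)<u\}$ has mass zero. By full support, it is empty. So every atom is isolated, and $\mathscr Y$ is discrete.

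**Step 2: discrete spaces belong to $\mathbb G$.** We use the compactness criterion of [9]. A sequence $(\mathscr Y_n)$ is relatively compact in $\mathbb M$ if the laws of $S_2(\mathscr Y_n)$ are tight and if, for every $\varepsilon>0$, some $\delta>0$ satisfies

$$\sup_n\ \mathrm P_{\mathscr Y_n}\big\{y:\mathrm P_{\mathscr Y_n}(\mathrm B(y,\varepsilon))\le\delta\big\}\le\varepsilon.\tag{8}$$

Let $\mathscr X$ be discrete, and suppose that $S_r(\mathscr Y_n)\to S_r(\mathscr X)$ in law for every $r$. Tightness is immediate. Set $\lambda_r=\mathbb P(S_r(\mathscr X)=0)$. For each fixed $u>0$, the portmanteau theorem gives $\liminf_n\mathbb P(S_r(\mathscr Y_n)<u)\ge\lambda_r$. By a diagonal argument, there is a sequence $u_n\downarrow0$ such that, for every $r$,

$$\liminf_n\mathbb P(S_r(\mathscr Y_n)<u_n)\ge\lambda_r.$$

The portmanteau theorem also gives $\limsup_n\mathbb P(S_r(\mathscr Y_n)\le r^2u_n)\le\lambda_r$.

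Let $v_n$ be the mass of the open ball of radius $u_n$ around a random point of $\mathscr Y_n$. The moment $\mathbb E[v_n^{r-1}]$ is the probability that all points of an $r$-sample are at distance less than $u_n$ from the first. Hence

$$\mathbb P(S_r(\mathscr Y_n)<u_n)\le\mathbb E[v_n^{r-1}]\le\mathbb P(S_r(\mathscr Y_n)\le r^2u_n).$$

By (7), $v_n$ converges in moments, and so in law, to the positive variable $p_{\mathscr X}(X_1)$.

Given $\varepsilon$, choose $\delta$ with $\mathbb P(p_{\mathscr X}(X_1)\le\delta)<\varepsilon$. The bound in (8) then holds for all large $n$. Decreasing $\delta$ handles the finitely many other indices, by full support. The sequence is therefore relatively compact. Each limit point has the same laws of $S_r$ as $\mathscr X$, so it equals $\mathscr X$ by Step 1. Thus $\mathscr Y_n\to\mathscr X$.

**Step 3: genericity.** Let $\Delta(\mathscr X,\mathscr Y)$ be the sum over $r$ of $2^{-r}$ times the Prokhorov distance between the laws of $S_r(\mathscr X)$ and $S_r(\mathscr Y)$. This is a continuous pseudo-metric on $\mathbb M$. Fix also a metric $D$ that induces the topology of $\mathbb M$.

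Let $O_m$ be the union of all open $\Delta$-balls whose $D$-diameter is less than $1/m$. This set is open. A space $\mathscr X$ belongs to every $O_m$ exactly when $\Delta(\mathscr Y_n,\mathscr X)\to0$ implies $D(\mathscr Y_n,\mathscr X)\to0$. So $\mathbb G=\bigcap_mO_m$ is a $G_\delta$ set. It is dense because it contains the finite spaces. ◀

### A.3 Proofs for Section 3

#### A.3.1 Proof of Corollary 5

**Lower bound.** Let $q=\lfloor\sqrt{2d/3}-1/2\rfloor$. Then $3q(q+1)/2\le d$ and $q>\sqrt{2d/3}-3/2$. If $q\ge2$, Theorem 4 with $k=q-1$ gives $k(d)\ge q$. Otherwise $k(d)\ge1\ge q$, since only the zero frequency has rank zero.

**Upper bound.** Let $\mathscr X$ and $\mathscr Y$ be $(d+1)$-equivalent measures on $\mathbb R^d$. Suppose that $t_{ij}=0$ whenever both indices exceed $d+1$. In any block $(t_{ij})_{i\in I,j\notin I}$, the nonzero entries are then covered by $d+1$ rows and columns in total. So $t$ has rank at most $d+1$. It follows that the array $(\|X_i-X_j\|)_{i\le d+1,\,j\le r}$ has the same law for both spaces.

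This array determines the Gram matrix $\Gamma$ of the vectors $X_i-X_1$, $i\le d+1$. It also determines the vectors $v_j=(\langle X_j-X_1,X_i-X_1\rangle)_{i\le d+1}$. The largest value that the rank of $\Gamma$ takes with positive probability is the dimension of the affine hull of the support. Let $E$ be the event that the rank takes this value. On $E$,

$$\|X_j-X_{j'}\|^2=(v_j-v_{j'})^\top\Gamma^+(v_j-v_{j'}),$$

where $\Gamma^+$ is the pseudo-inverse. Thus the distance matrix of $X_{d+2},\dots,X_r$ has the same conditional law given $E$ for both spaces. These points are independent of $E$, and $r$ is arbitrary. By Gromov's theorem, the spaces are isomorphic.

**Density.** Let $\mathscr Z$ be a finite space whose nonzero distances are at least $\delta>0$, and fix $z\in\mathscr Z$. Take the two spaces of Theorem 4 and rescale them by a common factor, so that their diameters are less than $\varepsilon<\delta$. Replace $z$ by a copy of either space, with total mass $\mathrm P_{\mathscr Z}(\{z\})$. Each point of the copy keeps the distances of $z$ to the rest of $\mathscr Z$. This defines two mm spaces, which converge to $\mathscr Z$ as $\varepsilon\to0$.

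Condition on the indices that fall in the copy and on the positions of the other points. Restricting a frequency to a subset of indices does not increase its rank. The two new spaces are therefore $k$-equivalent.

In each of them, the copy is the set of points at distance less than $\delta$ from some non-isolated point. An isomorphism would thus restrict to an isomorphism between the copies, which does not exist. ◀

#### A.3.2 Proof of Proposition 6

Fix $r\ge2$ and $\beta>0$. For $a>0$, write $(a)_m=\prod_{j=0}^{m-1}(a+\beta j)$ and $h(a)=a^r/(a)_r$. Let $\Lambda_{a,b}$ be the law on $\mathbb R$ with density proportional to $e^{-ax_+-bx_-}$. We claim that, under $\Lambda_{a,b}$,

$$\mathbb E[e^{-\beta S_r}]=\frac{h(a)h(b)}{h(a+b)}.\tag{9}$$

If $N(x)$ is the number of sample points larger than $x$, then $S_r=\int N(x)(r-N(x))\,\mathrm dx$. Exactly $m$ points are positive with probability $\binom rmb^ma^{r-m}/(a+b)^r$. Given this event, these points are independent exponential variables with rate $a$. By Rényi's representation [13], the lengths of the intervals $\{x>0:N(x)=i\}$, for $1\le i\le m$, are independent exponential variables with rates $ai$. The positive half-line thus contributes the factor

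$$\prod_{i=1}^m\frac{ai}{ai+\beta i(r-i)}=\frac{a^m(a)_{r-m}}{(a)_r}.$$

Independently, the negative half-line contributes $b^{r-m}(b)_m/(b)_r$. Hence

$$\mathbb E[e^{-\beta S_r}]=\frac{h(a)h(b)}{(a+b)^r}\sum_{m=0}^r\binom rm(a)_{r-m}(b)_m.$$

The sum equals $(a+b)_r$ by the Chu–Vandermonde identity, which proves (9).

For a product measure with the $\ell^1$ distance, the Laplace transforms of $S_r$ multiply. Our two measures are $\Lambda_{1,1}\otimes\Lambda_{2,2}$ and $\Lambda_{1,2}\otimes\Lambda_{1,3}$, and

$$\frac{h(1)^2}{h(2)}\cdot\frac{h(2)^2}{h(4)}=\frac{h(1)h(2)}{h(3)}\cdot\frac{h(1)h(3)}{h(4)}.$$

This holds for every $\beta>0$, so the laws of $S_r$ agree.

An isomorphism would be a surjective isometry of a normed plane, hence an affine map by the Mazur–Ulam theorem. The second measure would then be centrally symmetric. But its marginal $\Lambda_{1,2}$ has tails with different rates, and so has no centre of symmetry. ◀

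### A.4 Proofs for Section 4

#### A.4.1 Proof of Corollary 7

Write $\mathrm d$ for $\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}$. By the triangle inequality,

$$\mathbb E\,|\mathrm d(\mathscr X_n,\mathscr Y_n)-\mathrm d(\mathscr X,\mathscr Y)|\le10M/\sqrt n.$$

By Markov's inequality, the rejection probability is at most $a$ when $\mathrm d(\mathscr X,\mathscr Y)=0$, and it tends to one otherwise. This gives the level and, with Theorem 4, point 2.

For point 1, suppose that $\mathrm d(\mathscr X,\mathscr Y)=0$. Each integrand is continuous, so it vanishes on the support of $\mu_r\otimes\omega$. The characteristic functions of $S_r(\mathscr X)$ and $S_r(\mathscr Y)$ then agree on $\mathbb R_+$, and on $\mathbb R$ by conjugation. Since $\mathscr X\in\mathbb G$, the spaces are isomorphic. ◀

#### A.4.2 Proof of Corollary 8

Describe a space with at most $N$ points by its masses $p=(p_a)_{a\le N}$ and the numbers $K_{ab}=e^{-\beta\mathrm d(a,b)}$, $a<b$. Missing points receive mass zero and arbitrary entries $K_{ab}$. Then $\mathbb E[e^{-\beta S_r}]=Z_r(p,K)$, for a polynomial $Z_r$ that depends only on $N$ and $r$.

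By Hilbert's basis theorem, the ideal generated by all the polynomials $Z_r(p,K)-Z_r(p',K')$ is generated by those with $r\le R$, for some $R$ depending only on $N$. Equality for $r\le R$ thus implies equality for all $r$. Theorem 1 gives point 1.

For point 2, the hypothesis at size $r$ reads

$$\sum_s\big(\mathbb P(S_r(\mathscr X)=s)-\mathbb P(S_r(\mathscr Y)=s)\big)e^{\mathrm i\tau s}=0.$$

This is a finite sum with algebraic coefficients and distinct algebraic exponents. By the Lindemann–Weierstrass theorem [1, Theorem 1.4], the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. So $S_r(\mathscr X)$ and $S_r(\mathscr Y)$ have the same law for $2\le r\le R$, and point 1 applies. ◀
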